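# The Limits of Weight Selection in Subspace-Informed Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank matrix can be completed by minimizing a nuclear norm that gives a separate weight to each direction of two prior subspaces. Ardakani, Daei, Amini, Skoglund and Fodor studied this program and selected its weights from principal angles and coherence parameters. We determine how far weight selection can be improved, for exact recovery of a real $n\times n$ matrix of rank $r$ from noiseless, uniformly sampled entries.

Suppose first that the weights lie in $[\tau,1]$ for a fixed $\tau\in(0,1)$, and that the matrix is available for tuning. We give a convex rule whose sample complexity is within a factor $O(n^{1/6}r^2\log^2 n)$ of that of the best such weights, on every instance. The exponent $1/6$ is optimal: a factor $n^{1/6-\varepsilon}$ is NP-hard to achieve, even for $r\le n^\varepsilon$ and principal angles in any prescribed interval. If the weights may be arbitrarily small and the angles may equal $0^\circ$ or $90^\circ$, even a factor $n^{1-\varepsilon}$ is NP-hard. Finally, every rule that sees only the priors, the angles and the coherence parameters needs $\Omega(n^2)$ entries on some rank-one instance where the best weights need $O(n\log^2n)$.

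## I. Introduction

In matrix completion, a matrix $X\in\mathbb R^{n\times n}$ of rank $r\ge1$ must be recovered from its entries on a set $\Omega$. We assume that the indicators $\delta_{ij}$ of $\Omega$ are independent Bernoulli variables with mean $p$, and write $\mathcal R_\Omega(Z)=(\delta_{ij}Z_{ij}/p)_{ij}$.

Estimates of the column and row spaces of $X$ are often available, for example from an earlier time slot. Let $\widetilde U,\widetilde V\in\mathbb R^{n\times r'}$, with $r'\ge r$, be orthonormal bases of these estimates. Ardakani et al. [1] recover $X$ from

$$\min_Z\ \|Q_UZQ_V\|_*\quad\text{s.t.}\quad \mathcal R_\Omega(Z)=\mathcal R_\Omega(X),\tag{1}$$

where

$$Q_U=\mathrm{Id}-\sum_k(1-\lambda_k)\tilde u_k\tilde u_k^T,\qquad Q_V=\mathrm{Id}-\sum_k(1-\gamma_k)\tilde v_k\tilde v_k^T.\tag{2}$$

Their central question is how to choose the weights $w=(\lambda,\gamma)\in(0,1]^{2r'}$. They answer it by minimizing an upper bound on the required sampling rate. Such a choice need not minimize the rate itself. We ask how close a selection rule can come to the weights that do.

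### A. Prior Arts

Aravkin et al. [2] introduced (1) with one weight per subspace. Eftekhari, Yang and Wakin [3] analyzed it and saved a logarithmic factor in the sampling bound when the priors are accurate. The bound in [1] extends theirs to multiple weights. For generic linear measurements, weights have been selected through statistical dimension [4] and restricted isometry conditions [5].

Hariri [6] and Yan et al. [7] have since proved that the unweighted program succeeds at $p=O(\eta r\log n/n)$, where $\eta$ is the coherence of $X$. The logarithmic saving is therefore now available without a prior.

Weights can still help with coherent matrices. Chen et al. [8] and Wang, Zhang and Zhang [9] use diagonal row or column weights to change leverage scores. López [10] approximates coherent matrices with a different weighted program, whose error bound depends on the inaccuracy of the prior.

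Computational lower bounds such as [11] concern finding a low-rank completion. Our lower bounds concern tuning (1), and they hold when the whole matrix is given. We know of no earlier approximation guarantee or hardness result for this problem.

### B. Contributions and key differences with prior works

1. **A rule that competes with the best weights.** For weights in $[\tau,1]$, we bound the true sampling rate of (1) from both sides, with no assumption on coherence or angles. This yields a convex rule, with $X$ as input, that has approximation ratio $O(n^{1/6}r^2\log^2n)$.
2. **Matching lower bounds.** Unless P = NP, no polynomial-time rule improves the exponent $1/6$. For small rank, the upper and lower exponents agree at every optimal rate $n^{-\beta}$, $0<\beta<1$. With unrestricted weights and angles, the optimal exponent is $1$.
3. **The cost of angles alone, and of too few weights.** We construct instances where rules based on angles and coherences, including that of [1], lose a factor of order $n/\log^2n$. Using a single weight per subspace can lose the same factor at rank two.

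### C. Outline

Section II defines the selection problem, and Section III states the results. Section IV applies the convex rule to several training matrices. Section V concludes. The proofs are in the appendices.

### D. Notations

We write $Z_i$ for row $i$ of $Z$, $Z_I$ for the rows in $I$, $Z_{IJ}$ for a submatrix, and $\bar I$ for a complement. The columns of $U,V$ are $u_k,v_k$, and $u(i)$ is an entry of a vector. The norm $\|\cdot\|$ is Euclidean or spectral. The largest absolute entry is $\|Z\|_\infty$, and the largest row or column norm is $\|Z\|_{\infty,2}$. The matrix $\operatorname{sgn}Z$ is obtained by replacing the nonzero singular values of $Z$ by one.

Throughout, $n\ge2$ and $\tau\in(0,1)$ is a fixed rational number. Positive constants $c,C$ may depend on $\tau$ and on the angle interval $\Theta$, where one is specified.

## II. Background

Let $\mathcal U,\mathcal V$ be the column and row spaces of $X$. As in [1], their orthonormal bases $U,V$ and the prior bases consist of principal vectors:

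$$U^T\widetilde U=[\operatorname{diag}(\cos\theta_u)\ \ 0],\qquad V^T\widetilde V=[\operatorname{diag}(\cos\theta_v)\ \ 0].\tag{3}$$

An *instance* is a triple $(X,\widetilde U,\widetilde V)$. In computational statements its entries are rational.

The *coherence* is $\eta=(n/r)\max_{i,j}\{\|U_i\|^2,\|V_j\|^2\}$. The *joint coherence* $\breve\eta$ is defined in the same way for $\operatorname{span}[U,\widetilde U]$ and $\operatorname{span}[V,\widetilde V]$, each normalized by its own dimension. The rule of [1] depends only on the dimensions, the angles, $\eta$ and $\breve\eta$.

**Definition 1.** The *sampling rate* $p(w)$ is the least $p$ for which $X$ is the unique solution of (1) with probability at least $1/2$. The optimal rates are

$$p^\star_\tau=\inf_{w\in[\tau,1]^{2r'}}p(w),\qquad p^\star_0=\inf_{w\in(0,1]^{2r'}}p(w).$$

The least value exists because the success probability is continuous and nondecreasing in $p$, and equals one at $p=1$.

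**Definition 2.** With $A=Q_U^2$ and $B=Q_V^2$, let

$$\begin{aligned}\ell(w)&=\max_{i,j}\big\{\|(AU)_i\|^2,\ \|(BV)_j\|^2\big\},\\ \rho(w)&=\max_{i,j}\big\{\|(AU)_i\|\,\|U_i\|,\ \|(BV)_j\|\,\|V_j\|\big\}.\end{aligned}\tag{4}$$

## III. Main results

The performance of efficient rules is described by the function

$$\phi(x)=\min\{x^{2/3},\ n^{1/3}x^{4/3}\}\le n^{1/6}x.\tag{5}$$

Equality holds at $x=n^{-1/2}$.

**Theorem 1.** *For every instance and every $w\in[\tau,1]^{2r'}$,*

$$c\max\{\ell,(\rho^2/n)^{1/3}\}\ \le\ p(w)\ \le\ Cr^2\log^2n\,\max\{\ell,(\ell\rho^2)^{1/3}\}.\tag{6}$$

*Given the instance, one can compute in polynomial time weights $\hat w\in[\tau,1]^{2r'}$ such that*

$$p(\hat w)\le Cr^2\log^2n\ \phi(p^\star_\tau)\le Cn^{1/6}r^2\log^2n\ p^\star_\tau.\tag{7}$$

Proof. See Appendix B.

**Theorem 2.** *Fix a rational $\beta\in(0,1)$, a closed interval $\Theta\subset(0^\circ,90^\circ)$ of positive length, and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish*

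$$p^\star_\tau\le n^{-\beta+\varepsilon}\qquad\text{from}\qquad p^\star_0\ge n^{-\varepsilon}\phi(n^{-\beta}).$$

*In the first case, it is also NP-hard to find $w\in(0,1]^{2r'}$ with $p(w)<n^{-\varepsilon}\phi(n^{-\beta})$. Both statements hold for instances with $r=r'\le n^\varepsilon$, all nonzero singular values equal to one, and $r$ distinct principal angles in $\Theta$ on each side.*

Proof. See Appendix C.

**Remark 1** (The exponent). Take $\beta=1/2$. There may be weights that need only $n^{3/2+\varepsilon}$ entries, yet finding weights that need fewer than $n^{5/3-\varepsilon}$ is NP-hard. On the same instances, Theorem 1 finds weights that need $n^{5/3+O(\varepsilon)}$.

**Remark 2** (Why coherence matters). Since $\ell\ge\tau^4r/n$, the lower bound in (6) and [6], [7] show that weights in $[\tau,1]$ improve on the unweighted program by at most $O(\eta\log n)$. The hard instances of Theorem 2 are thus necessarily coherent.

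The lower limit $\tau$ cannot be removed from Theorem 1.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish $p^\star_0\le n^{-1+\varepsilon}$ from $p^\star_0\ge n^{-\varepsilon}$. In the first case, it is also NP-hard to find $w$ with $p(w)<n^{-\varepsilon}$. This holds for $r=r'\le n^\varepsilon$, with two right angles on each side and all other principal angles zero.*

Proof. See Appendix D.

**Remark 3.** Lemma 2 gives $p_0^\star\ge1/(2n)$ on every instance. Any weights therefore have ratio at most $2n$, so the exponent in Theorem 3 is also optimal.

### A. Angle-Based and Uniform Weighting

The next result needs no complexity assumption. With the priors and angles held fixed, it places the good weights at any prescribed point.

**Theorem 4.** *Let $n\ge16r$, and let $\theta_u,\theta_v\in\Theta^r$ for a closed interval $\Theta\subset(0^\circ,90^\circ)$. There are prior bases with $r'=r$ such that, for every $w_*\in[\tau,1]^{2r}$, some $X=UV^T$ satisfies (3) and*

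$$p(w_*)\le\frac{Cr\log^2n}{n},\qquad p(w)\ge c\|w-w_*\|_\infty^2\quad\text{for all }w\in(0,1]^{2r}.\tag{8}$$

*If $\theta_u=\theta_v$, one can take $\widetilde U=\widetilde V$.*

Proof. See Appendix E.

**Remark 4** (Rules based on angles). Take $r=1$, equal angles, equal priors and $w_*=(\tau,1)$. The matrix $X^T$ satisfies (8) with $w_*=(1,\tau)$. The two instances have the same priors, angles, singular values, $\eta$ and $\breve\eta$. A rule using only these data returns the same weights for both. It therefore needs $cn^2$ entries on one of them, although $Cn\log^2n$ suffice for each.

This applies to the rule of [1]. It does not contradict the sampling bound stated there, because $\breve\eta$ is of order $n$ in these instances.

**Remark 5** (All $r$ weights can be needed). Let $r\ge2$, and space the entries of $\lambda_*$ equally across $[\tau,1]$. If $\lambda$ takes only $k<r$ distinct values, one value is shared by at least $\lceil r/k\rceil\ge2$ indices. Hence $\|\lambda-\lambda_*\|_\infty\ge(1-\tau)/(4k)$. Such weights need $cn^2/k^2$ entries, whereas $w_*$ needs $Cnr\log^2n$. The case $k=1$ covers the uniform weighting of [2], [3].

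## IV. Application to tuning on training matrices

The rule in Theorem 1 takes $X$ as input. Its natural use is offline calibration on fully observed matrices. One weight vector must then serve several matrices.

**Corollary 1.** *Given nonzero matrices $X^{(1)},\dots,X^{(m)}$ of rank at most $r$ and common orthonormal prior bases, which need not satisfy (3), one can compute in polynomial time $\hat w\in[\tau,1]^{2r'}$ with*

$$\max_k p_{X^{(k)}}(\hat w)\le Cr^2\log^2n\ \phi\Big(\inf_{w\in[\tau,1]^{2r'}}\max_kp_{X^{(k)}}(w)\Big).$$

*Proof.* Appendix B does not use (3). Impose its convex constraints for all the matrices simultaneously. ∎

This guarantee concerns the training matrices only. Theorem 2 shows that its exponent is optimal already for $m=1$.

## V. Conclusion

For noiseless uniform sampling, small rank and weights bounded away from zero, the best polynomial-time approximation exponent for tuning (1) is $1/6$, unless P = NP. For unrestricted weights and angles it is $1$. Multiple weights can save a factor of nearly $n$ over a single weight, but principal angles and coherences do not suffice to find them. Our reductions use growing rank, and we have not optimized the factor $r^2\log^2n$ in (7).

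## Appendix A. Required Lemmas and Backgrounds

The lemmas of this section are proved in Appendix F. We may assume that $n$ exceeds a constant, since otherwise the upper bounds on $p(w)$ hold by enlarging $C$. "With high probability" means with probability $1-O(n^{-2})$.

### A. Optimality conditions

Let $T^\perp=\{N:U^TN=0,\ NV=0\}$, with orthogonal complement $T$. Define

$$S=Q_U\operatorname{sgn}(Q_UXQ_V)Q_V,$$

so that $\|S\|\le1$. Put $F=(U^TAU)^{1/2}$ and $H=(V^TBV)^{1/2}$. The matrices $Q_UUF^{-1}$ and $Q_VVH^{-1}$ have orthonormal columns. Hence, with the orthogonal matrix $O=\operatorname{sgn}(FU^TXVH)$,

$$S=AUF^{-1}OH^{-1}V^TB,\qquad SV=AUF^{-1}OH.\tag{9}$$

If $X=UV^T$ and (3) holds, then $O=\mathrm{Id}$ and $F,H$ are diagonal. Their entries satisfy $f_k^2=\lambda_k^2\cos^2\theta_u(k)+\sin^2\theta_u(k)$ and $h_k^2=\gamma_k^2\cos^2\theta_v(k)+\sin^2\theta_v(k)$, and

$$Sv_k=(h_k/f_k)Au_k,\qquad S^Tu_k=(f_k/h_k)Bv_k.\tag{10}$$

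The first lemma is the dual certificate criterion of [12], adapted to (1).

**Lemma 1.** *(i) If $X$ solves (1), some $Y$ supported on $\Omega$ satisfies $Y-S\in T^\perp$ and $\|Y\|\le1$.*

*(ii) Suppose $S+N$ is supported on $\Omega$, where $N\in T^\perp$ and $\|Q_U^{-1}NQ_V^{-1}\|<1$. Suppose also that no nonzero matrix $UGV^T$ vanishes on $\Omega$. Then $X$ is the unique solution.*

**Lemma 2.** *Let $w\in(0,1]^{2r'}$ and $p=p(w)$. Then $p\ge1/(2n)$. For all unit vectors $u\in\mathcal U$, $v\in\mathcal V$ and every $i$,*

$$|(Sv)(i)|^2\le2p,\tag{11}$$

$$|u(i)|\,|(Sv)(i)|\le2p+2p^{3/2}\|v\|_1.\tag{12}$$

*The transposed statements also hold.*

### B. Constructing the certificate

We use the following form of Bernstein's inequality [13, Theorem 1.6]. Consider independent centered random matrices of dimensions at most $n^2$ and norms at most $L$. If both variance matrices of their sum have norm at most $\nu$, then the sum has norm at most $C(\sqrt{\nu\log n}+L\log n)$ with probability at least $1-n^{-5}$.

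Write $\|Z\|_{(q)}=\max\{\|Z\|_\infty/q,\ \|Z\|_{\infty,2}/\sqrt q\}$. For fixed $Z$ and $p\ge q\log n$, Bernstein's inequality gives

$$\|\mathcal R_\Omega(Z)-Z\|\le C\sqrt{q\log n/p}\ \|Z\|_{(q)}.\tag{13}$$

The next lemma is standard. It uses Gross's golfing scheme [14] with the norms of Chen [15].

**Lemma 3.** *Let $\zeta\in(0,1)$. Let $U,V$ have orthonormal columns and at most $n$ rows, each of norm at most $\sqrt q$. Let $\|Z\|_{(q)}\le1$ and $C_\zeta q\log^2n\le p\le1$. With high probability, no nonzero member of $T$ vanishes on $\Omega$, and some $N\in T^\perp$ with $\|N\|\le\zeta$ makes $Z+N$ supported on $\Omega$.*

For coherent matrices, we first define the certificate on exceptional rows $I$ and columns $J$, and then extend it.

**Lemma 4.** *Let $\sigma,\zeta\in(0,1)$. Suppose $U_{\bar I},V_{\bar J}$ have rows of norm at most $\sqrt q$ and $r$-th singular value at least $\sigma$, and that $\|S_{\bar I\bar J}\|_{(q)}\le1$. Condition on the samples outside $\bar I\times\bar J$. Suppose $N$ is defined there, $S+N$ vanishes at the unobserved positions there, and*

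- *(a) $N_IV=0$ and $U^TN_{:,J}=0$;*
- *(b) $\|N_I\|\le\zeta$ and $\|N_{:,J}\|\le\zeta$;*
- *(c) $\|U_I^TN_{I,j}\|\le\sqrt q$ for $j\notin J$, and $\|N_{i,J}V_J\|\le\sqrt q$ for $i\notin I$.*

*If $C_{\sigma,\zeta}q\log^2n\le p\le1$, then with high probability $N$ extends to a member of $T^\perp$ with $S+N$ supported on $\Omega$ and $\|N\|\le6\zeta/\sigma^2$. Moreover, no nonzero $UGV^T$ vanishes on $\Omega$.*

For weights in $[\tau,1]$ we always take $\zeta=\sigma^2\tau^2/7$. Lemma 1(ii) then gives exact recovery.

### C. Constructing the bases

**Lemma 5.** *Let $E\in\mathbb R^{m\times d}$ with $\|E\|\le1/2$ and $m\le n/2$. There is an $n\times d$ matrix $\mathcal F(E)$ with orthonormal columns, top block $E$, and all other rows of squared norm at most $8d'/n$, provided $d'\le n/8$. There are two versions.*

*(i) For real $E$, one can take $d'=d$. The first $k$ columns of $\mathcal F(E)$ then depend only on the first $k$ columns of $E$.*

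*(ii) For rational $E$, a rational $\mathcal F(E)$ is computable in polynomial time, with $d'$ polynomial in the bit size of $E$.*

Suppose $\mathcal U$ and the prior lie in the range of $\mathcal F(E)$, and similarly on the other side. Let $I,J$ index the top blocks. The hypotheses of Lemma 4 on $U,V,S$ then hold with $\sigma=1/2$ and any $q\ge8d'/n$, using the larger $d'$ of the two sides. This follows from $\|U_I\|,\|V_J\|\le1/2$ and $\|S\|\le1$.

## Appendix B. Proof of Theorem 1

Put $P=AU$, $R=BV$, $a_i=\|P_i\|$ and $b_j=\|R_j\|$. The eigenvalues of $F,H$ lie in $[\tau,1]$. By (9),

$$\tau a_i\le\|(SV)_i\|\le a_i/\tau,\qquad \|S_i\|\le a_i/\tau^2,\qquad |S_{ij}|\le a_ib_j/\tau^2,\tag{14}$$

and symmetrically for columns. Also $\|a\|^2,\|b\|^2\in[\tau^4r,r]$, so $\ell\ge\tau^4r/n$.

**Lower bound.** Let $p=p(w)$. By (11) and (14), $p\ge\tau^2\ell/2\ge c/n$. In (12), choose $u$ with $u(i)=\|U_i\|$ and $v$ with $(Sv)(i)=\|(SV)_i\|$. Doing the same for columns gives

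$$\tau\rho\le2p+2p^{3/2}\sqrt n\le Cp^{3/2}\sqrt n.$$

This proves the first inequality in (6).

**Upper bound.** Let

$$\psi=\max\{\ell,(\ell\rho^2)^{1/3}\},\qquad q=Kr^2\psi,\qquad p=K'q\log^2n,$$

where first $K$ and then $K'$ are large constants. We may assume $p\le1$. Set

$$I=\{i:\|U_i\|^2>q\},\qquad J=\{j:\|V_j\|^2>q\}.$$

Since $|I|\le r/q$, we have $\|a_I\|^2\le r\ell/q\le1/(Kr)$. Consequently,

$$\|a_I\|\,\|b\|\le K^{-1/2},\qquad\sum_{i\in I}a_i\|U_i\|\le K^{-1/2}.\tag{15}$$

Thus $P_{\bar I}^TU_{\bar I}=F^2-P_I^TU_I$ has least singular value at least $\sigma:=\tau^2/2$. So does $U_{\bar I}$, because $\|P\|\le1$. The same holds for $R_{\bar J}^TV_{\bar J}$ and $V_{\bar J}$. By (14), $\|S\|_{(q)}\le1$.

For $i\in I$, define

$$G_i=\sum_{j\notin J}\frac{\delta_{ij}}pR_j^TV_j.$$

Its mean is $R_{\bar J}^TV_{\bar J}$. Its centered summands and both variance matrices have norm at most $q/p$. With high probability, therefore, $\|G_i^{-1}\|\le2/\sigma$ for all $i\in I$. Put

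$$Y_{ij}=\frac{\delta_{ij}}p(SV)_iG_i^{-1}R_j^T\qquad(i\in I,\ j\notin J).\tag{16}$$

Define $Y_{\bar IJ}$ symmetrically, put $Y_{IJ}=0$, and let $N=Y-S$ outside $\bar I\times\bar J$. Then $Y_iV=(SV)_i$ for $i\in I$, and likewise for columns, which is (a). By (14),

$$|N_{ij}|\le Ca_ib_j(1+\delta_{ij}/p),\tag{17}$$

with $C$ independent of $K,K'$.

The matrix $a_Ib^T$ has $\|a_Ib^T\|_{(q)}\le1$. Entrywise domination in (17), together with (13) and (15), gives

$$\|N_I\|\le C\big(K^{-1/2}+\sqrt{q\log n/p}\big)\le\zeta.$$

With its transpose, this is (b).

For $j\notin J$, the sum $\sum_{i\in I}a_i\|U_i\|\delta_{ij}/p$ has mean at most one. Its terms and its variance are at most $\rho/p$. Hence, with high probability, for all such $j$,

$$\|U_I^TN_{I,j}\|\le C\sqrt\ell\,\Big(1+\frac{\rho\log n}p\Big)\le C\sqrt\psi\le\sqrt q.$$

Here we used $\sqrt\ell\rho\le\psi^{3/2}$ and $p\ge\psi\log n$. With its transpose, this is (c). Lemmas 4 and 1 complete the proof of (6).

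**The rule.** Let $t(w)=\max\{\ell,(\rho^2/n)^{1/3}\}\in[\tau^4/n,1]$. The condition $t(w)\le t$ is equivalent to

$$\|(AU)_i\|^2\max\Big\{\frac1t,\frac{\|U_i\|^2}{nt^3}\Big\}\le1\quad\text{for all }i,$$

together with the corresponding inequalities for $BV$.

The matrices $A,B$ are affine in the squared weights, so these are convex quadratic inequalities in those variables. Their coefficients are rational, since they involve $U,V$ only through $UU^T,VV^T$. For each of the $O(\log n)$ relevant dyadic values of $t$, minimize the largest left side over $[\tau^2,1]^{2r'}$ to constant accuracy. This takes polynomial time [16]. After taking square roots to inverse-polynomial accuracy, we obtain $\hat w$ with

$$\hat t:=t(\hat w)\le C\min_wt(w)\le Cp^\star_\tau.$$

At $\hat w$, we have $\rho^2\le\ell\le\hat t$ and $\rho^2\le n\hat t^3$. Hence $(\ell\rho^2)^{1/3}\le\phi(\hat t)$. Also $\hat t\le C\phi(\hat t)$, because $\tau^4/n\le\hat t\le1$. The upper bound in (6) now gives (7). ∎

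## Appendix C. Proof of Theorem 2

We reduce from positive one-in-three SAT, which is NP-complete [17], [18]. Its input is a list of triples of variables. It asks for an assignment that makes exactly one variable of each triple true.

Let $M$ be the number of variables plus clauses, which we may assume large. Let $n=M^K$ for a large fixed integer $K$. We may assume $\log n\le M$, so the exponents written $O(1)$ below do not depend on $K$.

**The equations.** Add unused variables so that the variables are indexed by $2,\dots,d$, where $d=O(M)$ is a perfect square. Put $r=d+1$, and index the directions by $0,\dots,d$.

Choose distinct angles $\theta_k\in\Theta$, the same on both sides, whose cosines $c_k$ and sines $s_k$ are rationals of $O(\log M)$ bits. Fix a rational $\omega\in(0,1)$ with $\omega^2\ge\tau^2\cos^2\theta+\sin^2\theta$ on $\Theta$. Each $f_k$ can then take both values $\omega$ and $1$ with $\lambda_k\in[\tau,1]$.

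Consider the $m=O(M)$ expressions

$$f_1-\frac1{f_1},\qquad f_k+\frac\omega{f_k}-(1+\omega)f_1,\qquad f_{k_1}+f_{k_2}+f_{k_3}-(2+\omega)f_1,$$

with one of the second kind for each variable and one of the third kind for each clause. Write them as

$$g_i(f)=\sum_{k=1}^d(\alpha_{ik}f_k+\alpha'_{ik}/f_k).$$

A satisfying assignment makes them all zero: take $f_1=1$, and encode true by $\omega$ and false by $1$. Encoding hard problems by addition and inversion is an idea used in [19].

Conversely, suppose $f\in(0,1]^d$ and $|g_i(f)|\le\Delta:=(1-\omega)^2/30$ for all $i$. Then $1-f_1\le\Delta$ and $|(f_k-1)(f_k-\omega)|\le3\Delta$. Each $f_k$ is thus within $6\Delta/(1-\omega)$ of $\{\omega,1\}$. After rounding, each clause sum differs from $2+\omega$ by at most $22\Delta/(1-\omega)<1-\omega$. The rounded assignment is therefore satisfying.

**The column space.** Choose $t$ so that $1/t$ is a perfect square in $[n^\beta,4n^\beta]$. Let

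$$a_0=\min\{t^{1/2},\ n^{1/2}t^{3/2}\},$$

and let $a\in[a_0/2,a_0]$ be a power of two. For large $M$, we have $nt\ge1$ and hence $a_0\ge t$. Also $(a_0^2t)^{1/3}=\phi(t)$.

Let $[\widetilde U,Z]=\mathcal F(E)$, using Lemma 5(ii), and put $u_k=c_k\tilde u_k+s_kz_k$. The $m\times2r$ matrix $E$ is specified as follows. Prescribing $\tilde u_k(i)=c_kx$ and $z_k(i)=s_kx+y/s_k$ gives

$$(Au_k)(i)=xf_k^2+y,\qquad u_k(i)=x+y.$$

For $i\le m$, take

$$(x,y)=\kappa(1,-\omega^2)\ \text{ if }k=0,\qquad(x,y)=\kappa a(\alpha_{ik},\alpha'_{ik})\ \text{ if }k\ge1.$$

Here $\kappa=M^{-O(1)}$ is rational and small enough that $\|E\|\le1/2$.

**The row space.** Reserve the first $r$ coordinates, with canonical vectors $e_0,\dots,e_d$. Let $v^\circ$ equal $\sqrt t$ on the next $1/t$ coordinates and zero elsewhere. On a further disjoint block, whose size is a power of four in $[n/8,n/2]$, place $d$ normalized Hadamard columns. Call the resulting $n\times d$ matrix $W$.

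Let $\mathcal V=\operatorname{span}[v^\circ,W]$. A Householder reflection gives a rational orthonormal basis $v_0,\dots,v_d$ of $\mathcal V$ with

$$v^\circ=d^{-1/2}(v_1+\dots+v_d).$$

Put $\tilde v_k=c_kv_k+s_ke_k$ and $X=UV^T$. This instance is rational, satisfies (3), and is computable in polynomial time. By (10), for $i\le m$,

$$(Sv^\circ)(i)=\frac{\kappa a}{\sqrt d}\sum_{k=1}^dh_k\Big(\alpha_{ik}f_k+\frac{\alpha'_{ik}}{f_k}\Big),\qquad u_0(i)=\kappa(1-\omega^2).\tag{18}$$

**Good weights give a satisfying assignment.** Let $w\in(0,1]^{2r}$ and $p=p(w)$. Suppose that rounding $f$ does not satisfy the formula. Then $|g_i(f)|>\Delta$ for some $i$.

All $f_k,h_k$ lie in $[\min_\Theta\sin\theta,1]$, and $e_k^TBv_k=-(1-h_k^2)s_k/c_k$. The transpose of (11), with (10), gives $1-h_k\le C\sqrt p$. Each $g_i$ has at most four terms, all bounded. The sum in (18) therefore equals $g_i(f)+O(\sqrt p)$.

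Thus either $p\ge c$, or that sum has absolute value at least $\Delta/2$. In the latter case, apply (12) with $u=u_0$ and $v=v^\circ$. Since $\|v^\circ\|_1=t^{-1/2}$,

$$M^{-O(1)}a_0\le p+p^{3/2}t^{-1/2}.$$

In both cases, using $a_0\ge t$,

$$p(w)\ge M^{-O(1)}\min\{a_0,(a_0^2t)^{1/3}\}=M^{-O(1)}\phi(t).\tag{19}$$

**A satisfying assignment gives good weights.** Take all $\gamma_k=1$, take $f_0=\omega$, and choose $f_1,\dots,f_d$ so that every $g_i$ vanishes. The rows of $S$ then lie in $\mathcal V$.

For $i\le m$, we have $(Au_0)(i)=0$, so $\|S_i\|\le Ca$. By (18), $S_iv^\circ=0$. Hence $S_i=x_iW^T$ for a row vector with $\|x_i\|\le Ca$.

Apply Lemma 4 with $I=\{1,\dots,m\}$, $J=\emptyset$, $\sigma=1/2$, $q=M^{C_1}t$ and $p=Cq\log^2n$. Here $C_1$ is large and independent of $K$. The rows of $V$, and those of $\mathcal F(E)$ outside $I$, have squared norm at most $q$. The hypotheses on $U,V,S$ follow as after Lemma 5.

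With high probability, $G_i=\sum_j(\delta_{ij}/p)W_j^TW_j\succeq\mathrm{Id}/2$ for every $i\in I$. Define

$$Y_{ij}=\frac{\delta_{ij}}px_iG_i^{-1}W_j^T,\qquad N_I=Y_I-S_I.$$

Then $Y_iW=x_i$. Also $Y_iv^\circ=0$, because $W$ and $v^\circ$ have disjoint supports. This is (a).

Next, $\|Y_i\|^2=x_iG_i^{-1}x_i^T/p\le Ca^2/p$. Since $a^2\le t$, we get $\|N_I\|_F^2\le Cmt/q\le\zeta^2$, which is (b).

Finally, $a\le n^{1/2}t^{3/2}$ and $p\ge t$ give

$$|N_{ij}|\le Ca\sqrt{d/n}/p\le C\sqrt{dt}.$$

Hence $\|U_I^TN_{I,j}\|\le C\sqrt{mdt}\le\sqrt q$, which is (c). We conclude that

$$p^\star_\tau\le M^{O(1)}t\log^2n.\tag{20}$$

For $K$ large, $r$ and all the loss factors in (19) and (20) are at most $n^\varepsilon$. These two inequalities prove the gap statement. By (19), any weights below the stated threshold round to a satisfying assignment, which proves the search statement. ∎

## Appendix D. Proof of Theorem 3

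We use the same problem and the same conventions on $M$ and $n$. This time Boolean values are enforced by the familiar complementarity constraints $x_ky_k=0$.

**The instance.** Let $\mathcal L$ contain the two literals $k,\bar k$ of each variable. Index the directions by $\mathcal L\cup\{0,*\}$. For $k\in\mathcal L$, put $x_k=\lambda_k^2$ and $y_k=\gamma_k^2$.

The *row expressions* $g_i(x)$ are $x_k+x_{\bar k}-1$ for each variable and $x_{k_1}+x_{k_2}+x_{k_3}-1$ for each clause. The *column expressions* are $y_k+y_{\bar k}-1$.

By Lemma 5(ii), there are rational orthonormal vectors $u_k$ whose top entries satisfy, identically in $x$,

$$u_*(i)=0,\qquad u_0(i)+\sum_{k\in\mathcal L}x_ku_k(i)=\kappa g_i(x),$$

with $\kappa=M^{-O(1)}$. Append two zero columns to $E$, and use the two resulting columns of $\mathcal F(E)$ as $\tilde u_0,\tilde u_*$. For $k\in\mathcal L$, put $\tilde u_k=u_k$. Then $Au_k=x_ku_k$ on $\mathcal L$, while $A$ fixes $u_0,u_*$.

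Construct $V,\widetilde V$ in the same way from the column expressions, and set

$$X=\sum_{\mathcal L}u_kv_k^T+\Big(u_0+\sum_{\mathcal L}u_k\Big)v_*^T+u_*\Big(v_0+\sum_{\mathcal L}v_k\Big)^T.$$

The vectors $Xv_0$, $Xv_k$ and $Xv_*$ are independent. Thus $r=|\mathcal L|+2$, and the angles are as stated.

**Good weights give a satisfying assignment.** Every matrix $Z$ satisfies $Z=(\operatorname{sgn}Z)Z^T(\operatorname{sgn}Z)$. Applied to $Q_UXQ_V$, this gives $AXB=SX^TS$. By (11), every row and column of $AXB$ has norm at most $\sqrt{2p(w)}\,\|X\|$. Moreover,

$$AXBv_*=u_0+\sum_{\mathcal L}x_ku_k,\qquad AXBv_k=y_k(x_ku_k+u_*).$$

Read these identities, and their counterparts for $(AXB)^T$, at the top coordinates. All row expressions, column expressions and products $x_ky_k$ are then at most $M^{O(1)}\sqrt{p(w)}$ in absolute value.

If $p(w)<n^{-\varepsilon}$ and $K$ is large, this bound is below $1/100$. For each variable, one of $y_k,y_{\bar k}$ exceeds $1/3$. The corresponding $x$-value is below $3/100$, and the other is within $4/100$ of one. The clause expressions show that rounding $x$ satisfies the formula.

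**A satisfying assignment gives good weights.** Let $\mathcal T$ be the set of true literals, and $\mathcal T^c=\mathcal L\setminus\mathcal T$. For small $\xi>0$, take $(\lambda_k,\gamma_k)=(1,\xi)$ on $\mathcal T$ and $(\xi,1)$ on $\mathcal T^c$. Set the other four weights to one. Put

$$\bar u=u_0+\sum_{\mathcal T}u_k,\qquad\bar v=v_0+\sum_{\mathcal T^c}v_k.$$

Then $Q_UXQ_V=Z_0+\xi Z_1$, where

$$Z_0=\bar uv_*^T+u_*\bar v^T,\qquad Z_1=\sum_{\mathcal L}u_kv_k^T+\sum_{\mathcal T^c}u_kv_*^T+\sum_{\mathcal T}u_*v_k^T.$$

The vectors $\bar u,u_*,\bar v,v_*$ vanish at the top coordinates. So $\operatorname{sgn}Z_0$ vanishes on the top rows and columns. We claim that $S\to\operatorname{sgn}Z_0$ as $\xi\to0$.

The matrix $\operatorname{sgn}(Z_0+\xi Z_1)$ maximizes the inner product with $Z_0+\xi Z_1$ over contractions from $\mathcal V$ to $\mathcal U$. Any limit point therefore maximizes the inner product with $Z_0$ and, subject to that, with $Z_1$. It has the form $\operatorname{sgn}Z_0+D$, where $D$ is a contraction from $\mathcal V_1\oplus\mathcal V_2$ to $\mathcal U_1\oplus\mathcal U_2$, and

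$$\begin{aligned}\mathcal U_1&=\operatorname{span}(u_0,u_{\mathcal T})\cap\bar u^\perp,&\mathcal V_1&=\operatorname{span}(v_{\mathcal T}),\\ \mathcal U_2&=\operatorname{span}(u_{\mathcal T^c}),&\mathcal V_2&=\operatorname{span}(v_0,v_{\mathcal T^c})\cap\bar v^\perp.\end{aligned}$$

The compression of $Z_1$ to these spaces maps $\mathcal V_1$ bijectively to $\mathcal U_1$, and $\mathcal V_2$ bijectively to $\mathcal U_2$. Thus $D$ is its sign matrix and has the same block structure. At $\xi=0$, the matrix $Q_V$ annihilates $\mathcal V_1$ and $Q_U$ annihilates $\mathcal U_2$. Hence $Q_UDQ_V=0$ there, while $\operatorname{sgn}Z_0$ is unchanged by the two weight matrices. This proves the claim.

Apply Lemma 4 with the top blocks $I,J$, with $\sigma=1/2$, $\zeta=1/25$, $q=M^{O(1)}/n$ and $p=Cq\log^2n$. Use (16) and its transpose with $P,R$ replaced by $U,V$, also in the definition of $G_i$, and put $Y_{IJ}=0$.

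The matrices $G_i$ and their column counterparts have means at least $\frac34\mathrm{Id}$. With high probability they are all at least $\frac12\mathrm{Id}$, and this event does not depend on $\xi$. On it, (a) holds, and the claim shows that $N\to0$ uniformly outside $\bar I\times\bar J$. Thus (b) and (c) hold for a sufficiently small fixed $\xi>0$.

For these weights, $Q_U,Q_V$ act as the identity on $\mathcal U^\perp,\mathcal V^\perp$. The extension therefore satisfies $\|Q_U^{-1}NQ_V^{-1}\|=\|N\|\le24/25$. Lemma 1 gives $p_0^\star\le M^{O(1)}\log^2n/n\le n^{-1+\varepsilon}$. ∎

## Appendix E. Proof of Theorem 4

Write $c_k,s_k$ for the cosine and sine of $\theta_u(k)$. Apply Lemma 5(i) to

$$E=\tfrac12\big[\operatorname{diag}(s_k),\ -\operatorname{diag}(\lambda_{*,k}^2c_k)\big],$$

which has norm at most $1/2$. Write $\mathcal F(E)=[\widetilde U,Z]$ and $u_k=c_k\tilde u_k+s_kz_k$. The prior $\widetilde U$ depends only on the angles. Since $Au_k=\lambda_k^2c_k\tilde u_k+s_kz_k$, the top block of $AU$ is

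$$\tfrac12\operatorname{diag}\big((\lambda_k^2-\lambda_{*,k}^2)s_kc_k\big).$$

Construct $V,\widetilde V$ in the same way from $\theta_v,\gamma_*$, and let $X=UV^T$.

The ratios $h_k/f_k$ are bounded above and below by constants. Also $|\lambda_k^2-\lambda_{*,k}^2|\ge\tau|\lambda_k-\lambda_{*,k}|$, and likewise for $\gamma$. Equations (10) and (11), with the transpose of (11), give the lower bound in (8).

At $w_*$, the matrix $S$ vanishes on the first $r$ rows and columns. Taking $N=0$ there satisfies (a)–(c). Lemma 4 with $q=16r/n$ gives the upper bound. ∎

## Appendix F. Proofs of the Lemmas

**Lemma 1.** By the chain rule and the subdifferential formula for the nuclear norm, the subdifferential of the objective at $X$ is

$$\{S+N:\ N\in T^\perp,\ \|Q_U^{-1}NQ_V^{-1}\|\le1\}.$$

Each member $Y$ has $\|Y\|\le\|Q_U^{-1}YQ_V^{-1}\|=1$. Optimality requires a member supported on $\Omega$, which proves (i).

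For (ii), let $Y=S+N$ and $D=Q_U^{-1}YQ_V^{-1}$. Every feasible $Z$ satisfies

$$\|Q_UZQ_V\|_*\ge\langle Y,Z\rangle=\langle Y,X\rangle=\|Q_UXQ_V\|_*.$$

Equality forces $x^TDy=1$ for every pair $x,y$ of singular vectors of $Q_UZQ_V$ with nonzero singular value. By the strict inequality on $N$, this implies $x\in Q_U\mathcal U$ and $y\in Q_V\mathcal V$. Thus $Z-X$ has the form $UGV^T$. It vanishes on $\Omega$, so it is zero. ∎

**Lemma 2.** With probability at least $1/2$, the matrix $Y$ of Lemma 1(i) exists. It satisfies $YV=SV\ne0$. A fixed row where $SV$ is nonzero must then contain a sample, so $np\ge1/2$.

The rows and columns of $Y$ have norm at most one. By Cauchy–Schwarz,

$$|(Sv)(i)|^2=\Big|\sum_jY_{ij}v(j)\Big|^2\le\sum_j\delta_{ij}v(j)^2.$$

The right side has mean $p$, so Markov's inequality gives (11).

The identity $Y^Tu=S^Tu$ gives $u(i)Y_{ij}=(S^Tu)(j)-\sum_{k\ne i}u(k)Y_{kj}$. Therefore

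$$|u(i)|\,|(Sv)(i)|\le\sum_j\delta_{ij}|v(j)|\bigg(|(S^Tu)(j)|+\Big(\sum_{k\ne i}\delta_{kj}u(k)^2\Big)^{1/2}\bigg).$$

By independence, Jensen's inequality and $\|S\|\le1$, the right side has mean at most $p+p^{3/2}\|v\|_1$. Markov's inequality gives (12). ∎

**Lemma 3.** Write $\Omega$ as the union of $L=\lceil\log_2(4n/\zeta)\rceil$ independent Bernoulli sets of rate $p'\ge p/L$, with sampling operators $\mathcal R_k$. Define

$$Z^{(0)}=Z,\qquad D^{(k)}=\mathcal R_kZ^{(k-1)}-Z^{(k-1)},\qquad Z^{(k)}=-\mathcal P_TD^{(k)}.$$

Condition on $Z^{(k-1)}$, scale it so that $\|Z^{(k-1)}\|_{(q)}=1$, and write $D=D^{(k)}$. By (13), $\|D\|\le\zeta/6$.

Each column of $U^TD$ is a sum of independent centered vectors of norm at most $q^{3/2}/p'$, with total variance at most $q^2/p'$. By Bernstein's inequality, its norm is at most $\zeta\sqrt q/6$. The same holds for each row of $DV$.

Each of the three terms of

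$$\mathcal P_TD=UU^TD+DVV^T-UU^TDVV^T$$

therefore has $\|\cdot\|_{(q)}$-norm at most $\zeta/6$. A union bound gives $\|Z^{(k)}\|_{(q)}\le2^{-k}$ for all $k\le L$, and $\sum_k\|D^{(k)}\|\le\zeta/3$.

Since $\|\mathcal P_T(e_ie_j^T)\|_F^2\le2q$, Bernstein's inequality also gives $\|\mathcal P_T\mathcal R_\Omega\mathcal P_T-\mathcal P_T\|\le1/2$. This proves injectivity on $T$. Moreover, the matrix

$$Y'=\mathcal R_\Omega(\mathcal P_T\mathcal R_\Omega\mathcal P_T)^{-1}Z^{(L)}$$

satisfies $\mathcal P_TY'=Z^{(L)}$ and $\|Y'\|_F\le2nq2^{-L}/p\le\zeta/2$.

Finally, $Y=\sum_k\mathcal R_kZ^{(k-1)}+Y'$ is supported on $\Omega$, and

$$Y-Z=\mathcal P_{T^\perp}\Big(\sum_kD^{(k)}+Y'\Big)$$

has norm at most $\zeta$. ∎

**Lemma 4.** Let $U^\#=U_{\bar I}(U_{\bar I}^TU_{\bar I})^{-1}$, and define $V^\#$ similarly. These matrices have norm at most $1/\sigma$, and their rows have norm at most $\sqrt q/\sigma^2$. On $\bar I\times\bar J$, set

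$$N^0=-U^\#U_I^TN_{I\bar J}-N_{\bar IJ}V_JV^{\#T}-U^\#U_I^TN_{IJ}V_JV^{\#T}.$$

Condition (a) gives

$$U_{\bar I}^TN^0=-U_I^TN_{I\bar J},\qquad N^0V_{\bar J}=-N_{\bar IJ}V_J.$$

Filling the missing block with $N^0$ thus produces a member of $T^\perp$. Condition (b) gives $\|N^0\|\le3\zeta/\sigma^2$.

By (b) and (c), the first term of $N^0$ has row norms at most $\sqrt q/\sigma^2$, column norms at most $\sqrt q/\sigma$, and entries at most $q/\sigma^2$. The second term is symmetric. The third has row and column norms at most $\sqrt q/\sigma^3$, and entries at most $q/\sigma^4$. Hence

$$\|S_{\bar I\bar J}+N^0\|_{(q)}\le4\sigma^{-4}.$$

The samples in this block are independent of the conditioning. Apply Lemma 3 to $Z=S_{\bar I\bar J}+N^0$, with orthonormalized $U_{\bar I},V_{\bar J}$ and with $16\sigma^{-8}q$ in place of $q$. It gives a correction $N'$ with $U_{\bar I}^TN'=0$, $N'V_{\bar J}=0$ and $\|N'\|\le\zeta$.

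Take $N_{\bar I\bar J}=N^0+N'$. Then $N\in T^\perp$, the matrix $S+N$ is supported on $\Omega$, and $\|N\|\le3\zeta+3\zeta/\sigma^2\le6\zeta/\sigma^2$.

If $G\ne0$, then $U_{\bar I}GV_{\bar J}^T$ is a nonzero member of the block's space $T$. By Lemma 3, it does not vanish on $\Omega$. ∎

**Lemma 5.** Factor $\mathrm{Id}-E^TE=G^TG$, where $G$ has $d'$ rows. Let $W$ consist of the first $d'$ columns of the normalized Sylvester–Hadamard matrix whose order is the largest power of four not exceeding $n/2$. Stack $E$, $WG$ and zero rows. The result has orthonormal columns. Its row bound follows from $\|G\|\le1$.

For (i), take the upper triangular Cholesky factor $G$.

For (ii), compute a rational $LDL^T$ factorization. Write each positive pivot $x/y$ as $xy/y^2$ and expand $xy$ in binary. Every power of two is a sum of at most two integer squares. Each pivot is thus a sum of polynomially many rational squares, which gives a rational $G$ of the required size. ∎
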